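# CONVEXITY OF FUNCTIONS ON SETS WITHOUT INTERIOR POINTS VIA SECOND-ORDER SUBDIFFERENTIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C\subset\mathbb R^n$ be a closed convex set with more than one point. It is shown that positive semidefiniteness of the limiting second-order subdifferential on $C$ is a valid convexity test for $C^1$ functions if and only if $C$ has an interior point. The counterexamples are concave, and their gradients can have any modulus of continuity $\omega$ with $\omega(t)/t\to\infty$ as $t\downarrow0$. If $n\ge 3k$, the restriction of a $C^1$ function to a $k$-dimensional subspace and the quadratic form given there by its second-order subdifferential can be prescribed independently, for smooth data with bounded derivatives. On the other hand, if a weakly concave $C^1$ function passes the test on a set of codimension $m\ge1$, then the Hessian of its restriction has fewer than $m$ negative eigenvalues almost everywhere. Consequently, a concave $C^1$ function can be strongly concave on a convex set of dimension $k\ge1$ and still pass the test there exactly when $n\ge2k+1$.

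*2020 Mathematics Subject Classification.* 49J52, 49J53, 26B25.

*Key words and phrases.* Second-order subdifferential, convexity, empty interior, chain rule, convex integration, codimension.

## 1. Introduction

The limiting second-order subdifferential $\partial^2\varphi$ of a $C^1$ function $\varphi$ is the coderivative of its gradient mapping [13, Def. 1.118]. It replaces the Hessian in much of the stability theory of optimization; see [13, 14].

A basic property of the classical Hessian is that it can be restricted: its values at the points of a subspace determine the curvature of the function on that subspace. For $\partial^2\varphi$, the corresponding chain rule is known under a second-order qualification condition [14], which holds automatically when $\nabla\varphi$ is locally Lipschitz.

Convexity has been characterized by second-order subdifferentials for piecewise linear functions [2], $C^1$ functions [3], lower-$C^2$ functions [4], approximately convex functions [15], and weakly convex functions [17]. Related criteria through the modulus of convexity appear in [18, 19]. These results use information on an open set, or on the whole graph of the subdifferential.

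Chieu, Yao and Yen [5] considered a test which uses only the points and directions of a given closed convex set $C$:
$$
\langle z,u\rangle\ge0\qquad\forall p\in C,\ \ \forall u\in C-C,\ \ \forall z\in\partial^2\varphi(p)(u).\tag{T}
$$
By [5, Theorem 4.1], in an Asplund space (T) implies the convexity of $\varphi$ on $C$ in two cases: when $\varphi$ is $C^1$ and $\operatorname{int}C\neq\emptyset$, and when $\varphi$ is $C^{1,1}$ near $C$. The case of $C^1$ functions on sets without interior points was left undecided.

We settle that case in $\mathbb R^n$, and we determine how many directions of negative curvature can escape the test. The answer depends on the codimension of $C$.

Sect. 2 fixes the notation. In Sect. 3 we show that the test fails on every closed convex set in $\mathbb R^n$ with empty interior and more than one point. It fails for concave functions, and for every modulus of continuity $\omega$ of the gradient with $\omega(t)/t\to\infty$. Thus the $C^{1,1}$ assumption of [5] is optimal. We also treat subsets of closed hyperplanes in Banach spaces and sets of zero width in Hilbert spaces.

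In Sect. 4 we construct $C^1$ functions which vanish on a subspace of sufficiently large codimension and have a prescribed second-order subdifferential along it. Their gradient graphs are $C^1$ manifolds, so passing to graphical derivatives or to other coderivatives does not help. In particular, for a convex $C^1$ function on $\mathbb R^3$, the second-order chain rule can fail at *every* point of a line.

Sect. 5 contains the matching positive result. For weakly concave $C^1$ functions and sets of codimension $m\ge1$, condition (T) leaves at most $m-1$ negative eigenvalues at almost every point. Together with Sect. 4, this gives the sharp threshold $n\ge2k+1$. We also check that in $\mathbb R^n$ the test is valid for weakly convex and for definable $C^1$ functions.

The constructions adapt the corrugations of Nash [16] and Kuiper [11]. Deforming second derivatives in thin neighborhoods of a subset is the theme of the local flexibility lemma of Gromov [10] and Bär and Hanke [1]. There the lower-order derivatives stay fixed along the subset, whereas here they must move. The mechanism in Sect. 4 is related to Whitney's function which is nonconstant on an arc of critical points [21]. Singular convex functions with controlled Hessian determinant, akin to the one in Subsection 3.2, were built for other purposes in [6, 12].

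## 2. Preliminaries

The Fréchet and limiting normal cones are denoted by $\widehat N$ and $N$; see [13, 20]. In a Hilbert space, limiting normals to a closed set are the weak sequential limits of Fréchet normals at converging points. For a $C^1$ function $\varphi$,
$$
\partial^2\varphi(p)(u)=\{z:\ (z,-u)\in N((p,\nabla\varphi(p));\operatorname{gph}\nabla\varphi)\}.
$$
We call $\partial^2\varphi(p)$ *positive semidefinite* if $\langle z,u\rangle\ge0$ for all such pairs $(u,z)$. In a Banach space $X$, the vector $u$ ranges over $X^{**}$. The mixed and Fréchet second-order subdifferentials used in [5] are contained in $\partial^2\varphi$, so our counterexamples apply to them too.

For a lower semicontinuous (lsc) convex function $\theta$, put
$$
\widehat\partial^2\theta(h,v)(u)=\{z:\ (z,-u)\in\widehat N((h,v);\operatorname{gph}\partial\theta)\}.
$$
A function $\varphi$ is *weakly convex* if $\varphi+\frac K2|\cdot|^2$ is convex for some $K\ge0$. It is *weakly concave* if $-\varphi$ is weakly convex.

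We use the following facts in finite dimensions.

**(P1)** For $g\in C^2$ one has $\partial^2(\varphi+g)(p)(u)=\partial^2\varphi(p)(u)+\nabla^2g(p)u$ [13, Prop. 1.121]. By the definition, $\partial^2(-\varphi)(p)(u)=\partial^2\varphi(p)(-u)$. If $\nabla\varphi$ has a symmetric derivative $H$ at $p$, the Fréchet normals to its graph there are the vectors $(Hu,-u)$.

**(P2)** Let closed sets $G_j$ converge to $G$ in the Painlevé–Kuratowski sense, and let $\xi\in N(g;G)$. Then, along a subsequence, there are $g_j\to g$ and $\xi_j\to\xi$ with $g_j\in G_j$ and $\xi_j\in\widehat N(g_j;G_j)$ [20, Exercise 6.18].

**(P3)** Let $g$ be finite and lsc on an open convex set $\Omega$. If $\langle\zeta,u\rangle\le K$ for all Fréchet subgradients $\zeta$ of $g$ on $\Omega$, then $g(h+tu)\le g(h)+Kt$ whenever $t\geq0$ and $h,h+tu\in\Omega$. This follows from the approximate mean value theorem [13, Theorem 3.49].

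**(P4)** The gradient of a convex $C^1$ function has a symmetric derivative almost everywhere [20, Theorem 13.51]. We call this derivative the Hessian.

We often write $\mathbb R^n=\mathbb R^k\times\mathbb R^m$, with points $(x,y)$, and put $L=\mathbb R^k\times\{0\}$. For a symmetric $k\times k$ matrix $S$, let
$$
T_S=\{((u,0),(Su,b)):\ u\in\mathbb R^k,\ b\in\mathbb R^m\}.
$$
The equality $\operatorname{gph}\partial^2\varphi(p)=T_S$ means that
$$
\partial^2\varphi(p)(u,u')=\begin{cases}\{Su\}\times\mathbb R^m&\text{if }u'=0,\\ \emptyset&\text{if }u'\ne0.\end{cases}
$$
A pair $(h,z)$ belongs to $T_S$ if and only if $(z,-h)\perp T_S$. Hence, when $\operatorname{gph}\nabla\varphi$ is a $C^1$ submanifold, this equality holds exactly when the tangent space at $(p,\nabla\varphi(p))$ is $T_S$.

Throughout, $\omega:[0,\infty)\to[0,\infty)$ is nondecreasing and $\omega(t)/t\to\infty$ as $t\downarrow0$. A $C^1$ function belongs to $C^{1,\omega}$ if $|\nabla\varphi(p)-\nabla\varphi(p')|\le\mathrm{const}\cdot\omega(|p-p'|)$ on each bounded set. The supremum norm is $\|\cdot\|$. The class $C_b^\infty$ consists of the smooth maps which are bounded together with each of their derivatives. *Periodic* means $2\pi$-periodic in every variable.

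## 3. Failure of the Convexity Test

**3.1. Perturbations near a subspace.** Both of our main constructions use three tools. The first extends data from $L$ with control of the Hessian.

**Lemma 3.1.** *Let $a,b,D\in C_b^\infty(\mathbb R^k)$ take values in $\mathbb R$, in $\mathbb R^m$, and in the symmetric $m\times m$ matrices, respectively. For every $\delta>0$ there is $w\in C_b^\infty(\mathbb R^n)$, vanishing for $|y|\ge\delta$, such that*
$$
w(x,0)=a(x),\qquad\nabla_yw(x,0)=b(x),\qquad\nabla^2_{yy}w(x,0)=D(x),
$$
$$
\|\nabla^2w\|\le c\Big(\|\nabla^2a\|+\|\nabla b\|+\|D\|+\frac{\|\nabla a\|+\|b\|}{\delta}+\frac{\|a\|}{\delta^2}\Big),
$$
*where $c$ depends only on $k$ and $m$.*

*Proof.* For $h\in C_b^\infty(\mathbb R^k)$, let $\tilde h(x,y)$ be the mean of $h(x+Zy)$, where $Z$ is a $k\times m$ matrix with independent standard Gaussian entries. Then $\tilde h\in C_b^\infty$ and
$$
\tilde h(x,0)=h(x),\quad\nabla_y\tilde h(x,0)=0,\quad\|\tilde h\|\le\|h\|,\quad\|\nabla\tilde h\|\le c\|\nabla h\|.
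$$
For $y\ne0$, the function $\tilde h(\cdot,y)$ is the convolution of $h$ with $(2\pi|y|^2)^{-k/2}e^{-|x|^2/(2|y|^2)}$. This kernel is homogeneous of degree $-k$ in $(x,y)$, and its derivatives have zero integral in $x$. Differentiating it gives
$$
|y|\,|\nabla\tilde h|+|y|^2|\nabla^2\tilde h|\le c\|h\|,\qquad|y|\,|\nabla^2\tilde h|\le c\|\nabla h\|.
$$
The function $P=a+\langle\tilde b,y\rangle+\frac12\langle\tilde Dy,y\rangle$ has the required values and derivatives on $L$. For $|y|\le\delta$, the above estimates yield
$$
|P|\le\|a\|+\delta\|b\|+\delta^2\|D\|,\qquad|\nabla P|\le c(\|\nabla a\|+\|b\|+\delta\|D\|),
$$
$$
|\nabla^2P|\le c(\|\nabla^2a\|+\|\nabla b\|+\|D\|).
$$
Take $w=\chi(y/\delta)P$, where $\chi$ is a fixed smooth function supported in the unit ball and equal to $1$ near $0$. □

The second tool is a way of summing such perturbations. Given $K_j>0$, $j\geq0$, call $\delta_j\in(0,1]$ *admissible* if $\delta_j\le\delta_{j-1}/2$ (when $j\ge1$) and
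$$
K_j\delta_j\le2^{-j},\qquad K_jt\le2^{-j}\omega(t)\quad\text{for }0<t\le2\delta_j.
$$
All sufficiently small numbers are admissible.

Suppose that the $\delta_j$ are admissible, that $w_j\in C_b^\infty$ vanishes for $|y|\ge\delta_j$, and that $\|\nabla^2w_j\|\le K_j$. Then $\|w_j\|\le2^{-j}$, $\|\nabla w_j\|\le K_j\delta_j\le2^{-j}$, and
$$
|\nabla w_j(p)-\nabla w_j(p')|\le K_j\min\{|p-p'|,2\delta_j\}\le2^{-j}\omega(|p-p'|).
$$
So $\sum w_j$ converges uniformly, together with its gradient, to a $C^{1,\omega}$ function which is smooth off $L$. We also have the following locality property.

**(L)** If $|y|\le\delta_j$ and $l>j$, let $i\in[j,l-1]$ be the largest index with $|y|\le\delta_i$. Then $w_0+\dots+w_{l-1}=w_0+\dots+w_i$ near $(x,y)$.

The third tool is corrugation. Let $Y(x,s)$ be smooth and periodic, with zero mean in $s$. For a coordinate $x_i$ and a positive integer $\nu$, the map
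$$
\Delta(x)=\frac1\nu\int_0^{\nu x_i}Y(x,s)\,ds\tag{3.1}
$$
is periodic. As $\nu\to\infty$ we have, uniformly in $x$,
$$
\Delta=O(1/\nu),\qquad\partial_i\Delta=Y(x,\nu x_i)+O(1/\nu),\qquad\partial_l\Delta=O(1/\nu)\quad(l\ne i).
$$
Let $\beta(\varepsilon)$ be the mean of $\cos(\varepsilon\sin s)$ over a period. The mean of $\sin(\varepsilon\sin s)$ is zero, and
$$
\beta'(\varepsilon)<0,\qquad\varepsilon^2/5\le1-\beta(\varepsilon)\le\varepsilon^2/4\qquad(0<\varepsilon\le1).\tag{3.2}
$$

**3.2. Sets contained in a hyperplane.** We begin in the plane. The idea is to make one eigenvalue of the Hessian tend to $0$, and the other to $\infty$, as the point approaches a line.

**Proposition 3.2.** *There is a convex function $\psi\in C^{1,\omega}(\mathbb R^2)$ which is not affine on $[0,2\pi]\times\{0\}$ and satisfies*
$$
\langle z,u\rangle=0\qquad\forall x\in\mathbb R,\ \ \forall u\in\mathbb R^2,\ \ \forall z\in\partial^2\psi(x,0)(u).
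$$

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. For $a>0$, put
$$
H(a+ib)=\begin{bmatrix}a&b\\ b&(1+b^2)/a\end{bmatrix}.
$$
This matrix is positive definite with determinant $1$. Denote its larger eigenvalue by $\tau(a+ib)$. Computing the trace shows that, for $t>1$, the set $\{\tau=t\}$ is the circle with center $\mu_t=(t+t^{-1})/2$ and radius $\rho_t=(t-t^{-1})/2$. The set $\{\tau<t\}$ is the enclosed open disc.

Let $t_j=\log(j+j_0)$ and $d_j=t_{j+2}-t_j$, where $j_0$ is large. Note that
$$
\sup_j t_{j+1}\sqrt{t_jd_j}\to0\quad\text{as }j_0\to\infty.\tag{3.3}
$$
In this proof, $c$ denotes absolute constants.

Step 1. We construct functions $\psi_j=\psi_0+w_0+\dots+w_{j-1}$ with the following properties. If $\gamma_j(x)=\nabla\psi_j(x,0)$, then $\gamma_j-\gamma_0$ is periodic and
$$
\nabla^2\psi_j(x,0)=H(\gamma_j'(x))=:H_j(x),\qquad t_j<\tau(\gamma_j'(x))<t_{j+1}.\tag{3.4}
$$
Start with $\psi_0=\frac12(\tau_0x^2+\tau_0^{-1}y^2)$, where $t_0<\tau_0<t_1$.

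Suppose that $\psi_j$ is given. Its third derivatives are bounded, so we can choose $\delta_j$, admissible for $K_j=1$, such that
$$
|\nabla^2\psi_j(x,y)-H_j(x)|\le\frac1{4t_{j+1}}\qquad(|y|\le\delta_j).\tag{3.5}
$$
Fix $t\in(t_{j+1},t_{j+2})$ and put $Z=\gamma_j'-\mu_t$. With $\tau=\tau(\gamma_j'(x))$ we have
$$
\rho_t>|Z(x)|\ge\rho_\tau-(\mu_t-\mu_\tau)=\rho_t-(t-\tau)\ge\rho_t-d_j.
$$
By (3.2), the equation $\beta(\varepsilon(x))=|Z(x)|/\rho_t$ defines a smooth periodic function with $0<\varepsilon\le\sqrt{5d_j/\rho_t}<1$. Set
$$
Y(x,s)=\rho_t\frac{Z(x)}{|Z(x)|}e^{i\varepsilon(x)\sin s}-Z(x).
$$
Then $Y$ has zero mean in $s$, and $\gamma_j'+Y$ lies on the circle $\{\tau=t\}$. Moreover, $|Y|\le\rho_t\varepsilon+d_j\le c\sqrt{t_jd_j}$.

Let $\Delta$ be the map (3.1) minus its mean value, and put $\gamma_{j+1}=\gamma_j+\Delta$. For large $\nu$ we get $t_{j+1}<\tau(\gamma_{j+1}')<t_{j+2}$. Define $H_{j+1}=H(\gamma_{j+1}')$. The first columns of $H_{j+1}$ and $H_j$ differ by $\Delta'$, and their traces differ by at most $d_j$. Hence $\|H_{j+1}-H_j\|\le c\sqrt{t_jd_j}$ for large $\nu$.

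Apply Lemma 3.1 with $\delta=\delta_j$ and
$$
a(x)=\int_0^x\operatorname{Re}\Delta,\qquad b=\operatorname{Im}\Delta,\qquad D=(H_{j+1}-H_j)_{22}.
$$
These functions are periodic, and $a,a',b$ are $O(1/\nu)$. By (3.3), if $j_0$ was fixed large enough and $\nu$ is now taken large, the resulting function $w_j$ satisfies
$$
\|\nabla^2w_j\|\le c\sqrt{t_jd_j}+O(1/\nu)\le\frac1{4t_{j+1}}.\tag{3.6}
$$
The function $\psi_{j+1}=\psi_j+w_j$ satisfies (3.4) with $j+1$ in place of $j$.

Step 2. By (3.4)–(3.6), the eigenvalues $\lambda_-\le\lambda_+$ of $\nabla^2\psi_{j+1}$ satisfy
$$
0<\lambda_-<2/t_j,\qquad\lambda_+>t_j-1\qquad(|y|\le\delta_j).\tag{3.7}
$$
By (L), the same bounds hold on this strip for every $\psi_l$ with $l>j$. Since $\psi_l=\psi_0$ for $|y|\ge\delta_0$, all the $\psi_l$ are convex. So is their limit $\psi\in C^{1,\omega}$. The periodicity of $\gamma_j-\gamma_0$ gives
$$
\partial_x\psi(2\pi,0)-\partial_x\psi(0,0)=2\pi\tau_0>0,
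$$
so $\psi$ is not affine on $[0,2\pi]\times\{0\}$.

Let $z\in\partial^2\psi(x,0)(u)$. By (P1) and (P2), along a subsequence there are $p_l\to(x,0)$ and $u_l\to u$ with $z_l:=\nabla^2\psi_l(p_l)u_l\to z$. By (3.7), the eigenvalues of $\nabla^2\psi_l(p_l)$ satisfy $\lambda_-\to0$ and $\lambda_+\to\infty$. Therefore
$$
0\le\langle z_l,u_l\rangle\le\lambda_-|u_l|^2+\lambda_+^{-1}|z_l|^2\to0,
$$
and $\langle z,u\rangle=0$. □

**Theorem 3.3.** *Let $C$ be a convex set with more than one point, contained in a closed hyperplane of a Banach space $X$. There is a concave function $\varphi\in C^{1,\omega}(X)$ which is not convex on $C$, although $\partial^2\varphi(p)$ is positive semidefinite for every $p\in C$.*

*Proof.* Take distinct $a,b\in C$ and a nonzero $\ell_2\in X^*$ which is constant on $C$. Choose $\ell_1\in X^*$ with $\ell_1(b-a)=2\pi$. Then $A=(\ell_1,\ell_2):X\to\mathbb R^2$ is surjective.

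Let $\psi$ be given by Proposition 3.2 for the modulus $t\mapsto\omega(t/\|A\|)$, and put $\varphi(p)=-\psi(A(p-a))$. This function is concave and belongs to $C^{1,\omega}$. It is not affine on $[a,b]$, so it is not convex there.

By the chain rule for surjective inner derivatives [13, Theorem 1.127], every $z\in\partial^2\varphi(p)(u)$ has the form $A^*\zeta$ with $\zeta\in\partial^2(-\psi)(A(p-a))(A^{**}u)$. For $p\in C$, Proposition 3.2 and (P1) give $\langle u,z\rangle=\langle A^{**}u,\zeta\rangle=0$. □

This settles the finite-dimensional case.

**Theorem 3.4.** *For a closed convex set $C\subset\mathbb R^n$ with more than one point, the following properties are equivalent:*

(i) *$\operatorname{int}C\ne\emptyset$.*

(ii) *Every $\varphi\in C^1(\mathbb R^n)$ satisfying* (T) *is convex on $C$.*

(iii) *Every concave $\varphi\in C^{1,\omega}(\mathbb R^n)$ with $\partial^2\varphi(p)$ positive semidefinite for all $p\in C$ is convex on $C$.*

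*Proof.* That (i) implies (ii) follows from [5, Theorem 4.1(ii)]. Clearly, (ii) implies (iii). If (i) fails, then $C$ lies in a hyperplane, and (iii) fails by Theorem 3.3. □

**3.3. Sets of zero width.** In infinite dimensions, a convex set with empty interior need not lie in a closed hyperplane. For a subset $C$ of a Hilbert space, put $\operatorname{wd}(e)=\sup\{\langle e,u\rangle:u\in C-C\}$. We say that $C$ has *zero width* if $\inf_{|e|=1}\operatorname{wd}(e)=0$. Compact sets in infinite-dimensional Hilbert spaces have this property, and so do order intervals in $L^2(0,1)$.

**Theorem 3.5.** *Let $C$ be a convex set of zero width, with more than one point, in a Hilbert space $X$. There is $\varphi\in C^1(X)$ which is not convex on $C$, although $\partial^2\varphi(p)$ is positive semidefinite for every $p\in C$.*

*Proof.* Assume that $0\in C$. By Theorem 3.3, we may also assume that $\operatorname{wd}(e)>0$ for all $e\ne0$. The function $\operatorname{wd}$ is sublinear, even, and weakly lsc. Hence unit vectors whose widths tend to zero converge weakly to zero. Gram–Schmidt orthogonalization then gives an orthonormal sequence $e_0,e_1,\dots$ with $\operatorname{wd}(e_i)<2^{-i}$.

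Write $p_i=\langle p,e_i\rangle$. Choose smooth functions $h_i$ with $h_i(t)=t$ for $|t|\le2^{-i}$, $|h_i|\le2^{1-i}$, and $|h_i'|\le1$. Put
$$
\varphi(p)=-Kp_0^2+\sum_{j\ge1}\frac{\sin(j^2p_0)\,h_{2j-1}(p_{2j-1})-\cos(j^2p_0)\,h_{2j}(p_{2j})}{j^2}.
$$
The series and the series of gradients converge uniformly, so $\varphi\in C^1$. Since $p_0$ is not constant on $C$, the function $\varphi$ is not convex on $C$ when $K$ is large.

Let $c_{2j-1}(s)=\cos(j^2s)$ and $c_{2j}(s)=\sin(j^2s)$. If $i\ge1$ and $|p_i|<2^{-i}$, then
$$
\nabla\varphi(p+te_i)-\nabla\varphi(p)=t\,c_i(p_0)e_0\qquad\text{for small }|t|.
$$
So every Fréchet normal $(z,-u)$ to the gradient graph over $p$ satisfies $z_i=c_i(p_0)u_0$. In addition, $z$ lies in the closed span of $e_0,e_1,\dots$, because $\varphi$ is constant in the orthogonal directions.

Passing to weak limits, we obtain these relations for all $i\geq 1$ whenever $p\in C$ and $z\in\partial^2\varphi(p)(u)$. Then $u_0^2=z_{2j-1}^2+z_{2j}^2\to0$. Thus $u_0=0$ and $z\in\mathbb Re_0$, whence $\langle z,u\rangle=0$. □

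Infinite-dimensional sets with empty interior and positive width, such as the positive cone of $\ell^2$, are not covered by these results.

## 4. Functions with Prescribed Second-Order Subdifferentials

In codimension at least two, the restriction to $L$ can be kept fixed and the second-order subdifferential can be prescribed. Fix integers with $1\le r\le k$ and $m\ge r+1$. Define $J:\mathbb R^k\to\mathbb R^m$ by $Jx=(x_1,\dots,x_r,0,\dots,0)$.

A *framed map* is a pair of smooth maps $q:\mathbb R^k\to\mathbb R^m$ and $B:\mathbb R^k\to\mathbb R^{m\times m}$, depending only on $x_1,\dots,x_r$, such that $q-J$ and $B$ are periodic and $\nabla q=BJ$. Thus the first $r$ columns of $B$ are $\partial_1q,\dots,\partial_rq$. The next lemma is a form of Kuiper's corrugation step [11].

**Lemma 4.1.** *Let $(q,B)$ be a framed map, $0<\varepsilon\le1$, $\lambda=1/\beta(\varepsilon)$, and $\sigma>0$. There are a framed map $(q^+,B^+)$ and a field $R$ of orthogonal matrices such that*
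$$
\|q^+-q\|\le\sigma,\qquad\|B^+-\lambda BR\|\le\sigma,\qquad\|R-I\|\le r\varepsilon.
$$

*Proof.* For $i\le r$, let $R_i(s)$ be the rotation through the angle $\varepsilon\sin s$ in the plane of $e_i$ and $e_m$. Let $\Lambda_i$ be the diagonal matrix with $\lambda$ in place $i$ and $1$ elsewhere. The map
$$
Y(x,s)=B(x)\big(R_i(s)\Lambda_i-I\big)e_i
$$
has zero mean in $s$. Replace $q$ by $q+\Delta$, with $\Delta$ given by (3.1).

The matrix $R_i\Lambda_i$ fixes $e_l$ for $l\le r$, $l\ne i$. So the first $r$ partial derivatives of the new map are, up to $O(1/\nu)$, the first $r$ columns of $B(x)R_i(\nu x_i)\Lambda_i$. Complete these derivatives by the last $m-r$ columns of that matrix. This gives a new framed map.

Perform this operation for $i=1,\dots,r$, taking each frequency $\nu_i$ sufficiently large. Since $\Lambda_i$ commutes with $R_l$ for $l\ne i$, the final frame is as close as we wish to $BR\Lambda_1\cdots\Lambda_r$, where $R=R_1(\nu_1x_1)\cdots R_r(\nu_rx_r)$. It remains to multiply its last $m-r$ columns by $\lambda$. □

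**Theorem 4.2.** *Let $1\le r\le k$ and $m\ge r+1$. Let $E\in C_b^\infty(\mathbb R^k)$ be a field of invertible symmetric $m\times m$ matrices with $E^{-1}$ bounded, and put $S=J^TEJ$. There is $\varphi\in C^{1,\omega}(\mathbb R^{k+m})$, smooth off $L$, such that:*

(i) *$\varphi=0$ on $L$;*

(ii) *$\operatorname{gph}\nabla\varphi$ is a $C^1$ submanifold;*

(iii) *$\operatorname{gph}\partial^2\varphi(x,0)=T_{S(x)}$ for every $x\in\mathbb R^k$.*

*If $r=k$ and $E\equiv I$, then in addition $\varphi(x,y)-\frac12|x|^2$ is concave.*

*Proof.* Put
$$
\varepsilon_j=(j+j_0)^{-1/2},\quad\kappa_j=\sqrt{\varepsilon_j},\quad E_j=(1-\kappa_j)E,\quad\lambda_j=1/\beta(\varepsilon_j),
$$
and define $M_0=1$, $M_{j+1}=\lambda_jM_j$. Since $\sum\varepsilon_j^2=\infty$, (3.2) gives $M_j\to\infty$. Also $|\kappa_{j+1}-\kappa_j|\le\varepsilon_j$. Constants $c$ below depend only on $k$, $m$, $\|E\|$ and $\|E^{-1}\|$. The integer $j_0\ge16$ is chosen large in terms of these constants.

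Step 1. We construct framed maps $(q_j,B_j)$ and functions $\varphi_j=\varphi_0+w_0+\dots+w_{j-1}$ such that
$$
\varphi_j(x,0)=0,\qquad\nabla_y\varphi_j(x,0)=q_j(x),\qquad\nabla^2_{yy}\varphi_j(x,0)=D_j(x),\tag{4.1}
$$
where $D_j=-B_jE_j^{-1}B_j^T$. Start with $q_0=J$, $B_0=I$ and
$$
\varphi_0(x,y)=\langle Jx,y\rangle+\tfrac12\langle D_0(x)y,y\rangle.
$$

Suppose that $\varphi_j$ is given. Its third derivatives are bounded for $|y|\le1$. Choose $\delta_j$, admissible for $K_j=M_j^2$, such that
$$
|\nabla^2\varphi_j(x,y)-\nabla^2\varphi_j(x,0)|\le\varepsilon_j\qquad(|y|\le\delta_j).\tag{4.2}
$$
Let $(q_{j+1},B_{j+1})$ be given by Lemma 4.1 with $\varepsilon=\varepsilon_j$ and $\sigma=\min\{2^{-j-2},\varepsilon_j\delta_j\}$.

The normalized frames $F_j=B_j/M_j$ satisfy $\|F_{j+1}-F_jR\|\le\sigma$. By induction, they all stay within distance $1/2$ of the orthogonal group. Hence all the $F_j$ and $F_j^{-1}$ have norm at most $2$, and $\|F_{j+1}-F_j\|\le c\varepsilon_j$.

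Apply Lemma 3.1 with
$$
a=0,\qquad b=\frac{q_{j+1}-q_j}{M_j},\qquad D=\frac{D_{j+1}-D_j}{M_j^2},\qquad\delta=M_j\delta_j.
$$
Here $\|b\|/\delta\le\varepsilon_j$. The two fields
$$
\nabla b=(\lambda_jF_{j+1}-F_j)J,\qquad D=F_jE_j^{-1}F_j^T-\lambda_j^2F_{j+1}E_{j+1}^{-1}F_{j+1}^T
$$
have norm at most $c\varepsilon_j$. So the lemma gives $w$ with $\|\nabla^2w\|\le c\varepsilon_j\le1$. Put $w_j(x,y)=w(x,M_jy)$. Then $w_j$ vanishes for $|y|\ge\delta_j$, we have $\|\nabla^2w_j\|\le K_j$, and $\varphi_{j+1}=\varphi_j+w_j$ satisfies (4.1).

The limit $\varphi=\lim\varphi_j$ belongs to $C^{1,\omega}$, is smooth off $L$, and satisfies (i).

Step 2. For $|y|\le\delta_j$, write
$$
\nabla^2\varphi_{j+1}(x,y)=\begin{bmatrix}A&P^T\\ P&D\end{bmatrix}.
$$
By (4.1), (4.2) and the bound on $\nabla^2w$,
$$
|A|+\big|M_j^{-1}P-F_j(x)J\big|+\big|M_j^{-2}D+(F_jE_j^{-1}F_j^T)(x)\big|\le c\varepsilon_j.\tag{4.3}
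$$
The matrices $F_jE_j^{-1}F_j^T$ have uniformly bounded inverses, and
$$
(F_jJ)^T\big(F_jE_j^{-1}F_j^T\big)^{-1}F_jJ=J^TE_jJ=(1-\kappa_j)S.
$$
Hence, for large $j_0$, the matrix $D$ is invertible. With $\Sigma=A-P^TD^{-1}P$ we obtain
$$
|D^{-1}|\le cM_j^{-2},\qquad|D^{-1}P|\le cM_j^{-1},\qquad|\Sigma-(1-\kappa_j)S(x)|\le c\varepsilon_j.\tag{4.4}
$$

Step 3. By (4.4), (L) and the formula for $\varphi_0$, the matrix $\nabla^2_{yy}\varphi_l$ has a uniformly bounded inverse on all of $\mathbb R^n$. Hadamard's global inverse theorem shows that $\nabla_y\varphi_l(x,\cdot)$ is a diffeomorphism of $\mathbb R^m$ for each $x$. Thus
$$
\operatorname{gph}\nabla\varphi_l=\{((x,y),(v,q)):\ (y,v)=\Psi_l(x,q)\}\tag{4.5}
$$
for a smooth map $\Psi_l:\mathbb R^n\to\mathbb R^n$. In terms of the blocks of $\nabla^2\varphi_l$ at the corresponding point, we compare its Jacobian with a matrix $\Theta(x)$:
$$
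\nabla\Psi_l=\begin{bmatrix}-D^{-1}P&D^{-1}\\ \Sigma&P^TD^{-1}\end{bmatrix},\qquad\Theta(x):=\begin{bmatrix}0&0\\ S(x)&0\end{bmatrix}.
$$

Consider the closed sets $V_j=\{(x,\nabla_y\varphi_j(x,y)):|y|\le\delta_j\}$. If $l>j$, then $\varphi_l=\varphi_j$ for $|y|\geq\delta_j$. By bijectivity, $\Psi_l=\Psi_j$ outside $V_j$, and
$$
V_j=\{(x,\nabla_y\varphi_l(x,y)):|y|\le\delta_j\}.\tag{4.6}
$$
Now (4.4) and (L) give
$$
|\nabla\Psi_l(x,q)-\Theta(x)|\le c(\kappa_j+M_j^{-1})\qquad\big((x,q)\in V_j,\ l>j\big).\tag{4.7}
$$

It follows that $(\nabla\Psi_l)$ is uniformly Cauchy on $\mathbb R^n$. All the $\Psi_l$ agree on the nonempty complement of $V_0$. So they converge locally uniformly, with their derivatives, to a $C^1$ map $\Psi$. Since also $\nabla\varphi_l\to\nabla\varphi$ uniformly, the identity (4.5) passes to the limit and holds for $\varphi$ and $\Psi$. This proves (ii).

By (4.6), the point $(x,\nabla_y\varphi(x,0))$ belongs to every $V_j$. By (4.7), $\nabla\Psi=\Theta(x)$ at this point. So the tangent space to $\operatorname{gph}\nabla\varphi$ over $(x,0)$ is $T_{S(x)}$, which is (iii).

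Step 4. Let $r=k$ and $E\equiv I$, so that $S\equiv I$. If $\delta_{j+1}<|y|\le\delta_j$, then $\varphi=\varphi_{j+1}$ near $(x,y)$. For large $j_0$, (4.3) and (4.4) show that $D$ is negative definite and
$$
\Sigma\le(1-\sqrt{\varepsilon_j}+c\varepsilon_j)I\le I.
$$
For $|y|>\delta_0$ we have $D=-(1-\kappa_0)^{-1}I$ and $\Sigma=(1-\kappa_0)I$.

By the Schur complement criterion, the Hessian of $\varphi-\frac12|x|^2$ is negative semidefinite off $L$. As $m\ge2$, every segment is a limit of segments which miss $L$. Concavity follows by continuity. □

**Corollary 4.3.** *Let $k\geq1$, $f\in C^2(\mathbb R^k)$, and let $Q$ be a field of symmetric $k\times k$ matrices with $S:=Q-\nabla^2f\in C_b^\infty$. Suppose that either*

(a) *$n\ge3k$, or*

(b) *$n\ge2k+1$ and $S$ is invertible everywhere, with bounded inverse.*

*Then there is $\varphi\in C^{1,\omega}(\mathbb R^n)$, whose gradient graph is a $C^1$ submanifold, such that*
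$$
\varphi(x,0)=f(x),\qquad\operatorname{gph}\partial^2\varphi(x,0)=T_{Q(x)}\qquad\forall x\in\mathbb R^k.
$$

*Proof.* Apply Theorem 4.2 with $r=k$. Take $E=\left[\begin{smallmatrix}S&I\\ I&0\end{smallmatrix}\right]\oplus I_{m-2k}$ in case (a), and $E=S\oplus I_{m-k}$ in case (b). Then add $f(x)$ and use (P1). □

**Example 4.4.** Let $k\ge1$ and $n\ge2k+1$. Take $\varphi$ from the last assertion of Theorem 4.2, and put $\psi=\frac12|x|^2-\varphi$. Then $\psi$ is a convex $C^{1,\omega}$ function with
$$
\psi(x,0)=\tfrac12|x|^2,\qquad\operatorname{gph}\partial^2\psi(x,0)=T_0\qquad\forall x\in\mathbb R^k.
$$
For the embedding $\iota x=(x,0)$, the chain rule inclusion
$$
\partial^2(\psi\circ\iota)(x)(u)\subset\iota^*\partial^2\psi(\iota x)(\iota u)
$$
would read $\{u\}\subset\{0\}$. It fails for every $x$ and every $u\ne0$.

The gradient graph of $|y|^{3/2}$ is also a $C^1$ submanifold with tangent space $T_0$ over $L$. Indeed, in the coordinates of (4.5) it is given by $v=0$, $y=\frac49|q|q$. So, at each point of $L$, the gradients of $-\psi$ and $-|y|^{3/2}$ have the same graphical derivative, the same strict graphical derivative, and the same Fréchet, limiting and Clarke coderivatives. Both gradients are strictly proto-differentiable in the sense studied in [9]. Yet the first function is strongly concave on $L$, while the second is constant there.

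## 5. What the Test Detects

**5.1. Weakly concave functions.** The previous construction hides $r$ directions of curvature in codimension $r+1$. We now show that codimension $r$ is not enough. The first ingredient is a volume argument.

**Lemma 5.1.** *Let $A\subset\mathbb R^m$ be a compact set of positive measure, and let $q:A\to\mathbb R^m$ be continuous. There are sequences $x_j\ne x_j'$ in $A$, with a common limit, along which $|q(x_j')-q(x_j)|/|x_j'-x_j|$ is bounded.*

*Proof.* Suppose not. Then for each $\Lambda\ge1$ there is $\delta(\Lambda)>0$ such that $|q(x')-q(x)|\ge\Lambda|x'-x|$ whenever $x,x'\in A$ and $|x'-x|\le\delta(\Lambda)$.

Replace $A$ by a compact subset of positive measure and diameter at most $\delta(1)$. Then $q$ has a $1$-Lipschitz inverse. This inverse is $\Lambda^{-1}$-Lipschitz on subsets of $q(A)$ of diameter at most $\delta(\Lambda)$. Hence the Hausdorff measures satisfy $\mathcal H^m(A)\le\Lambda^{-m}\mathcal H^m(q(A))$. Since $q(A)\subset\mathbb R^m$ is compact, letting $\Lambda\to\infty$ gives a contradiction. □

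The second ingredient concerns convex functions which may take the value $+\infty$.

**Lemma 5.2.** *Let $\theta$ be a proper lsc convex function on $\mathbb R^n$ which is finite on the line $\mathbb Ru$. Suppose that $\langle\zeta,u\rangle\le K$ whenever $(h,v)\in\operatorname{gph}\partial\theta$ and $\zeta\in\widehat\partial^2\theta(h,v)(u)$. Then $t\mapsto\theta(tu)-Kt^2/2$ is concave.*

*Proof.* Let $V$ be the affine hull of $\operatorname{dom}\theta$; it is a subspace containing $u$. Let $\Omega$ be the interior of $\operatorname{dom}\theta$ in $V$. Since the domain is convex and contains $\mathbb Ru$, we have $\Omega+\mathbb Ru=\Omega$.

For $h\in\Omega$, put
$$
g(h)=\min\{\langle v,u\rangle:\ v\in\partial\theta(h)\}.
$$
This is the left derivative of $\theta$ along $u$. We have $\partial\theta(h)=\partial(\theta|_V)(h)+V^\perp$, and $\partial(\theta|_V)$ is locally bounded with closed graph on $\Omega$. So the minimum is attained and $g$ is lsc.

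Let $\zeta\in V$ be a Fréchet subgradient of $g$ at $h\in\Omega$, and let $v$ attain the minimum at $h$. For $(h',v')\in\operatorname{gph}\partial\theta$ with $h'$ near $h$, we have $h'\in\Omega$ and
$$
\langle\zeta,h'-h\rangle-\langle u,v'-v\rangle\le\langle\zeta,h'-h\rangle-g(h')+g(h)\le o(|h'-h|).
$$
Thus $\zeta\in\widehat\partial^2\theta(h,v)(u)$, and so $\langle\zeta,u\rangle\le K$. By (P3), the function $t\mapsto g(h+tu)-Kt$ is nonincreasing. Hence $t\mapsto\theta(h+tu)-Kt^2/2$ is concave for every $h\in\Omega$.

Fix $h\in\Omega$. For $0<s<1$ we have $sh\in\Omega$ and
$$
\theta(sh+tu)\le s\theta(h)+(1-s)\,\theta\big(tu/(1-s)\big).
$$
The function $\theta$ is lsc, and its restriction to $\mathbb Ru$ is continuous. So $\theta(sh+tu)\to\theta(tu)$ as $s\downarrow0$, and concavity passes to the limit. □

**Theorem 5.3.** *Let $C\subset\mathbb R^n$ be a convex set of dimension $k\ge1$ and codimension $m=n-k\ge1$. Let $\varphi$ be a weakly concave $C^1$ function on an open convex set $U\supset C$. If* (T) *holds, then the Hessian of $\varphi|_C$ has at most $m-1$ negative eigenvalues at $\mathcal H^k$-almost every point of $C$.*

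*Proof.* We may assume that the affine hull of $C$ is $L$, which we identify with $\mathbb R^k$. Choose $K\ge0$ such that $\psi=\frac K2|\cdot|^2-\varphi$ is convex. Every vector of $L$ is a positive multiple of a vector in $C-C$. So (T) and (P1) give
$$
\langle z,u\rangle\le K|u|^2\qquad\forall p\in C,\ \ \forall u\in L,\ \ \forall z\in\partial^2\psi(p)(u).\tag{5.1}
$$
Put $F=\psi(\cdot,0)$ and $q=\nabla_y\psi(\cdot,0)$. By (P4), the Hessian $KI-\nabla^2F$ of $\varphi|_C$ exists almost everywhere. Suppose that it has at least $m$ negative eigenvalues on a set of positive measure.

Step 1. We find a bounded secant of $\nabla\psi$ with slope greater than $K$. For almost every $x$ in that set, there are an $m$-dimensional subspace $W\subset L$ with a rational basis and an integer $\nu\ge1$ with the following properties. For all $h\in L$ with $|h|\le1/\nu$, one has $x+h\in C$ and
$$
|\nabla F(x+h)-\nabla F(x)|\le\nu|h|,\tag{5.2}
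$$
$$
\langle\nabla F(x+h)-\nabla F(x),h\rangle\ge(K+1/\nu)|h|^2\quad\text{if }h\in W.\tag{5.3}
$$
There are only countably many pairs $(W,\nu)$. By Fubini's theorem, one pair works at all points of a compact set $A$ of positive $\mathcal H^m$-measure in a translate of $W$.

Apply Lemma 5.1 to $q|_A$, and let $\bar x\in A$ be the common limit of $x_j$ and $x_j'$. Put
$$
t_j=|x_j'-x_j|,\qquad u_j=\frac{x_j'-x_j}{t_j},\qquad z_j=\frac{\nabla\psi(x_j')-\nabla\psi(x_j)}{t_j}.
$$
The $L$-component of $z_j$ is bounded by (5.2), and the other component is bounded by the lemma. Along a subsequence, $u_j\to u\in W$ and $z_j\to\bar z$. By (5.3),
$$
|u|=1,\qquad\langle\bar z,u\rangle\ge K+1/\nu.\tag{5.4}
$$

Step 2. We rescale along this secant. Redefine $\psi$ as $+\infty$ outside a closed ball in $U$ centered at $\bar x$. For large $j$, set
$$
\theta_j(h)=t_j^{-2}\big(\psi(x_j+t_jh)-\psi(x_j)-t_j\langle\nabla\psi(x_j),h\rangle\big),\qquad h\in\mathbb R^n.
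$$
These functions are lsc, convex and nonnegative. By (5.2), $\limsup_j\theta_j(h)\le\nu|h|^2/2$ for $h\in L$. By compactness of epi-convergence [20, Theorem 7.6], a subsequence epi-converges to an lsc convex function $\theta\ge0$ with $\theta\le\nu|\cdot|^2/2$ on $L$. In particular, $\theta$ is proper and $0\in\partial\theta(0)$.

Attouch's theorem [20, Theorem 12.35] gives $\operatorname{gph}\partial\theta_j\to\operatorname{gph}\partial\theta$. Since $z_j=\nabla\theta_j(u_j)$, we get $\bar z\in\partial\theta(u)$.

On any bounded set and for large $j$, the graph of $\partial\theta_j$ coincides with
$$
t_j^{-1}\big(\operatorname{gph}\nabla\psi-(x_j,\nabla\psi(x_j))\big).
$$
By (P2), a Fréchet normal at any point of $\operatorname{gph}\partial\theta$ is therefore a limit of Fréchet normals to $\operatorname{gph}\nabla\psi$ at points tending to $(\bar x,\nabla\psi(\bar x))$. Thus
$$
\widehat\partial^2\theta(h,v)(u)\subset\partial^2\psi(\bar x)(u)\qquad\forall(h,v)\in\operatorname{gph}\partial\theta.
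$$

By (5.1) and Lemma 5.2, the convex function $t\mapsto\theta(tu)$ becomes concave after subtracting $Kt^2/2$. So it is differentiable, and its derivative increases by at most $K$ on $[0,1]$. Its derivatives at $0$ and $1$ are $0$ and $\langle\bar z,u\rangle$. This contradicts (5.4). □

For $m=1$, the theorem shows that the test is valid for weakly concave $C^1$ functions whose restriction to $C$ has a locally Lipschitz gradient. It also shows that the curvature hidden on the line in Proposition 3.2 is a singular measure.

**5.2. Sharp dimensions.** The results of Sect. 4 and Subsection 5.1 match exactly.

**Theorem 5.4.** *Let $C\subset\mathbb R^n$ be a closed convex set of dimension $k\ge1$. The following properties are equivalent:*

(i) *$n\ge2k+1$.*

(ii) *There is a concave $\varphi\in C^{1,\omega}(\mathbb R^n)$, strongly concave on $C$, with $\partial^2\varphi(p)$ positive semidefinite for every $p\in C$.*

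(iii) *There is a weakly concave $\varphi\in C^1(\mathbb R^n)$, strongly concave on $C$, which satisfies* (T).

*Proof.* If (i) holds, move $C$ into $L$ by an isometry and take the function $-\psi$ of Example 4.4. This gives (ii), and (ii) clearly implies (iii).

Assume (iii). By Theorem 3.4, $m=n-k\ge1$. The Hessian of $\varphi|_C$ has $k$ negative eigenvalues almost everywhere. Theorem 5.3 yields $k\le m-1$, which is (i). □

The rank restriction in Theorem 4.2 is also necessary, with no concavity assumption.

**Theorem 5.5.** *Let $k,m\ge1$, and let $S$ be a continuous field of symmetric $k\times k$ matrices on $\mathbb R^k$. If some $\varphi\in C^1(\mathbb R^{k+m})$ has the properties* (i)–(iii) *of Theorem 4.2, then $\operatorname{rank}S(x)<m$ for all $x$. For constant $S$, the converse is also true.*

*Proof.* Suppose that $\operatorname{rank}S(x_0)\ge m$. Choose an $m$-dimensional subspace $W$ on which $S(x)$ is injective for all $x$ near $x_0$. Apply Lemma 5.1 to $\nabla_y\varphi(\cdot,0)$ on a small closed ball of $x_0+W$ centered at $x_0$.

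Since $\nabla_x\varphi=0$ on $L$, we obtain rescaled secants of $\operatorname{gph}\nabla\varphi$ converging to a vector $((u,0),(0,b))$ with $u\in W$ and $|u|=1$. Their endpoints converge to the point of the graph over some $(\bar x,0)$, with $\bar x$ in that ball. Such limits of secants of a $C^1$ submanifold are tangent to it. So the vector lies in $T_{S(\bar x)}$, which gives $S(\bar x)u=0$, a contradiction.

Now let $S$ be constant of rank $r<m$. If $r=0$, take $\varphi=|y|^{3/2}$. Otherwise, an orthogonal change of $x$ gives $S=\operatorname{diag}(s_1,\dots,s_r,0,\dots,0)$ with all $s_i\ne0$. Theorem 4.2 applies with $E=\operatorname{diag}(s_1,\dots,s_r,1,\dots,1)$. □

In particular, the bound $n\ge2k+1$ in Corollary 4.3(b) is optimal. We do not claim this for the bound $n\ge3k$ in case (a).

**5.3. Weakly convex and definable functions.** We close with two classes for which the test is valid in every codimension. The proof uses limits of graphs of Hessians, a familiar device in second-order variational analysis; compare [8, 19].

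**Proposition 5.6.** *Let $C\subset\mathbb R^n$ be convex, and let $\varphi$ be a $C^1$ function on an open convex set $U\supset C$ which satisfies* (T). *Then $\varphi$ is convex on $C$ in each of the following cases:*

(i) *$\varphi$ is weakly convex;*

(ii) *$\varphi$ is definable in an o-minimal structure on the real field, for instance semialgebraic.*

*Proof.* (i) Let $\varphi+\frac K2|\cdot|^2$ be convex. If $\varphi$ is not convex on $C$, there are $a,b\in C$ and $\sigma>0$ with $\langle\nabla\varphi(b)-\nabla\varphi(a),u\rangle<-\sigma$, where $u=b-a$.

By (P4) and Fubini's theorem, choose $a_j\to a$ such that the Hessian exists almost everywhere on $[a_j,a_j+u]$. The function $t\mapsto\langle\nabla\varphi(a_j+tu),u\rangle+K|u|^2t$ is nondecreasing, so the integral of its derivative does not exceed its increment. For large $j$, this gives $p_j\in[a_j,a_j+u]$ such that $H_j=\nabla^2\varphi(p_j)$ satisfies $\langle H_ju,u\rangle\le-\sigma$.

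Along a subsequence, $p_j\to p\in[a,b]$ and $\operatorname{gph}H_j$ converges to an $n$-dimensional subspace $T$. By (P1), $T\subset\operatorname{gph}\partial^2\varphi(p)$. Symmetry of the $H_j$ and a dimension count give $\{z:(0,z)\in T\}=(\operatorname{dom}T)^\perp$.

Put $\alpha=K|u|^2-\sigma$, so that $0\le\langle(H_j+KI)u,u\rangle\le\alpha$. The Cauchy–Schwarz inequality for $H_j+KI\ge0$ yields, in the limit,
$$
\langle z'+Ku',u\rangle^2\le\alpha\,\langle z'+Ku',u'\rangle\qquad\forall(u',z')\in T.
$$
Taking $u'=0$ shows that $u\in\operatorname{dom}T$. Taking $(u,z)\in T$ then gives $\langle z+Ku,u\rangle\le\alpha$, that is, $\langle z,u\rangle\le-\sigma$. This contradicts (T).

(ii) Let $a,b\in C$ be distinct, and put $u=b-a$ and $p(t)=a+tu$. By [7], the set $\operatorname{gph}\nabla\varphi$ has a finite definable $C^1$ Whitney stratification compatible with its part over $[a,b]$. For all but finitely many $t\in(0,1)$, the curve $t\mapsto(p(t),\nabla\varphi(p(t)))$ is differentiable and lies locally in one stratum. Fix such a $t$. The velocity $(u,z)$ is tangent to that stratum.

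Over a dense open subset of $U$, the function $\varphi$ is $C^2$ and its gradient graph lies in $n$-dimensional strata. Choose $p_j\to p(t)$ in this subset such that the points $(p_j,\nabla\varphi(p_j))$ lie in one stratum and the tangent spaces $\operatorname{gph}\nabla^2\varphi(p_j)$ converge to some $T$. Whitney's condition (a) gives $(u,z)\in T$; if the two strata coincide, this follows from continuity of tangent spaces. By (P1), $T\subset\operatorname{gph}\partial^2\varphi(p(t))$.

Thus $(\varphi\circ p)''(t)=\langle z,u\rangle\ge0$ outside a finite set. Since $\varphi\circ p$ is $C^1$, it is convex. □
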